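\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[utf8]{inputenc}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1 \mid #2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\fin}{\hspace*{\fill}$\square$}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\res}{res}
\newtheorem{defn}{Definition}
\newtheorem{sassum}{Standing assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\title{A projected extremum seeking algorithm for constrained monotone Nash equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Nash equilibrium (NE) seeking from cost measurements in merely monotone games with convex action sets and locally Lipschitz cost gradients. We construct a strict Lyapunov function for the projected continuous-time golden ratio dynamics, which solves a problem left open by Krila\v{s}evi\'c and Grammatico. From it we obtain an extremum seeking algorithm that plays only feasible actions. With constant gains and a nonempty bounded NE set, the algorithm is semi-globally practically stable, with explicit bounds on speed and accuracy. With vanishing gains that use no constant of the costs, it converges globally and exactly to a NE, provided that one exists and that the costs satisfy a growth condition of exponential type. Two analytical examples illustrate the results.
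\end{abstract}

\section{Introduction}
Generators in an electricity market and users of a shared network each optimize a cost that depends on what the others do. The natural operating point of such a system is a Nash equilibrium (NE). An agent often has no model of its cost and no channel to its competitors, so it must learn from the cost that it incurs. Its actions also have physical limits, which apply while it is learning as well as at equilibrium.

\emph{Literature review:} Extremum seeking control (ESC) extracts gradients from cost measurements by means of periodic probing. It was applied to games in \cite{frihauf,poveda}, under conditions such as diagonal dominance or strong monotonicity. Krila\v{s}evi\'c and Grammatico \cite{kg} treated merely monotone games by combining ESC with the dynamics of Gadjov and Pavel \cite{gadjov}, a continuous-time form of the golden ratio algorithm \cite{malitsky}. Their theorem gives semi-global practical stability in unconstrained games, without a rate. For the projected dynamics
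\begin{equation}\label{eq:open}
\dot{\bs z}=-\bs z+\bs u,\quad
\dot{\bs u}=-\bs u+\proj_{\Omega}(\bs z-F(\bs u)),
\end{equation}
they show that the quadratic Lyapunov candidate can increase, and they leave convergence as an open problem. Their later scheme \cite{kg2} avoids projections and handles constraints through dual variables, again with practical convergence. Projected ESC \cite{chen} and exactly convergent ESC \cite{yilmaz} have been developed for optimization problems.

If gradients are available, constrained monotone games can be solved by forward-backward-forward dynamics \cite{bot}, which evaluate $F$ at two points and restrict the step size, or by gradient play with passive compensators \cite{lipavel}. In discrete time, randomized payoff-based methods with regularization converge in merely monotone games \cite{tatarenko,dong}. Their measurement model differs from that of ESC, and we make no comparison with their rates.

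\emph{Contribution:} We strengthen \cite[Thm.~1]{kg} as follows, for monotone games with locally Lipschitz cost gradients that have a NE.
\begin{itemize}
\item We show that \eqref{eq:open} converges, with arbitrary gains for the individual agents and no step-size condition. The residual is $O(t^{-1/2})$, and this worst-case order is exact (Theorem~\ref{th:flow} in the Appendix).
\item For a bounded NE set, we extend the stability theorem of \cite{kg} to closed convex action sets with nonempty interior, which are never violated. We add bounds on speed and accuracy, which \cite{kg} does not provide even without constraints (Theorem~\ref{th:fixed}).
\item With vanishing gains and a growth condition that always holds on bounded action sets, we replace semi-global practical convergence by global exact convergence. The frequencies are fixed and the NE set may be unbounded (Theorem~\ref{th:exact}).
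\end{itemize}
We know of no earlier ESC scheme for merely monotone games that guarantees either feasibility of the played actions or exact convergence. Our Lyapunov function is built on Fukushima's regularized gap function \cite{fukushima}. Adding this gap to a squared distance is a known device for projection dynamics \cite{xia}, and the use of monotonicity along trajectories is familiar from population games \cite{hofbauer}. The new step is to make these terms work with the auxiliary state $\bs z$, so that the decrease is strict under mere monotonicity.

\emph{Notation:} We write $\ip{\cdot}{\cdot}$ and $\n{\cdot}$ for the Euclidean inner product and norm, $\n{x}_{\A}$ for the distance from $x$ to $\A$, $\B$ for the closed unit ball, and $\mathbb S^k$ for a product of $k$ unit circles. Bold symbols stack the agents' vectors, as in $\bs u=\col(u_1,\dots,u_N)$. The classes $\mathcal K$ and $\mathcal{KL}$ are as in \cite{khalil}. The projection onto a closed convex set $K$ is nonexpansive, and $p=\proj_K(y)$ satisfies
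\begin{equation}\label{eq:proj}
\ip{y-p}{v-p}\le0\quad\text{for all }v\in K.
\end{equation}
The positive constants $C$ and $c$ may change from line to line.

\begin{defn}[UGAS and SGPAS]
Let $\omega$ be the state of a system and $\A$ a compact set. We call $\A$ uniformly globally asymptotically stable (UGAS) if $\n{\omega(t)}_\A\le\beta(\n{\omega(0)}_\A,t)$ for some $\beta\in\mathcal{KL}$ and all solutions.

Now let $\omega$ be part of the state of a system with a parameter $\delta$ and a time scale $\tau(t)$. We call $\A$ semi-globally practically asymptotically stable (SGPAS) for $\omega$ as $\delta\to0^+$ if some $\beta\in\mathcal{KL}$ has the following property. For all $\Delta,v>0$ and all sufficiently small $\delta$, every solution whose full initial state has norm at most $\Delta$ exists for all $t\ge0$ and satisfies $\n{\omega(t)}_\A\le\beta(\n{\omega(0)}_\A,\tau(t))+v$.\fin
\end{defn}

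\section{Problem statement}
Each agent $i\in\mathcal I=\{1,\dots,N\}$ chooses $u_i\in\Omega_i\subseteq\R^{m_i}$ and incurs the cost $J_i(u_i,\bs u_{-i})$, where $\bs u_{-i}$ collects the other decisions. Let $m=\sum_i m_i$ and $\Omega=\prod_i\Omega_i$.

\begin{defn}[Nash equilibrium]
A point $\bs u^*\in\Omega$ is a NE if, for every $i$, $u_i^*$ minimizes $J_i(\cdot,\bs u^*_{-i})$ over $\Omega_i$.\fin
\end{defn}

\begin{sassum}[Regularity]
Each $\Omega_i$ is closed and convex with nonempty interior. Each $J_i$ has a locally Lipschitz gradient on an open set containing $\Omega$.\fin
\end{sassum}

Agent $i$ knows $\Omega_i$. After a translation, it can therefore choose $\theta_i\ge0$ such that
\begin{equation}\label{eq:cube}
\{v\in\R^{m_i}:\theta_i\n{v}_\infty\le1\}\subseteq\Omega_i,
\end{equation}
with $\theta_i=0$ if $\Omega_i=\R^{m_i}$. The pseudogradient is $F=\col(F_1,\dots,F_N)$, where $F_i=\nabla_{u_i}J_i$.

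\begin{sassum}[Monotonicity and existence]
The game has a NE, and $\ip{F(\bs u)-F(\bs v)}{\bs u-\bs v}\ge0$ for all $\bs u,\bs v\in\Omega$.\fin
\end{sassum}

Monotonicity makes each $J_i$ convex in $u_i$. Hence the NE are the zeros of the residual
\[
\res(\bs u)\coloneqq\n{\bs u-\proj_\Omega(\bs u-F(\bs u))}.
\]
We denote this closed set by $\Sol$ and put $\A=\{\col(\bs u,\bs u):\bs u\in\Sol\}$. For $\bs u\in\Omega$ and $\bs u^*\in\Sol$,
\begin{equation}\label{eq:minty}
\ip{F(\bs u)}{\bs u-\bs u^*}\ge\ip{F(\bs u^*)}{\bs u-\bs u^*}\ge0.
\end{equation}

We say that the \emph{error bound} holds if, on each bounded subset of $\Omega$, $\n{\bs u}_\Sol\le C\res(\bs u)$ for some $C$. This is the case when $F$ is affine and $\Omega$ is polyhedral: by \cite{robinson}, the inequality then holds wherever the residual is below some positive threshold, and boundedness gives it elsewhere.

Finally, for $B\ge1$, let $M(B)\ge1$ be the least common bound, on $\Omega\cap B\B$, of all $|J_i|$, all $\n{\nabla J_i}$, and the Lipschitz constants of $F$ and of all $\nabla J_i$.

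\section{Zeroth-order Nash equilibrium seeking with constraints}
We keep the oscillator $\mu_i$, the filter $\xi_i$ and the auxiliary state $z_i$ of \cite{kg}. As in \cite{chen}, the projection acts after the filter. As in \cite{flaxman,bravo}, the decision is moved slightly inwards before the probing signal is added. Thus agent $i$ plays
\begin{equation}\label{eq:play}
x_i=(1-\theta_ia_i)u_i+a_i\mathbb D\mu_i,
\end{equation}
measures $J_i(\bs x)$, and runs
\begin{equation}\label{eq:alg}
\begin{bmatrix}\dot z_i\\ \dot u_i\\ \dot\xi_i\\ \dot\mu_i\end{bmatrix}
=\begin{bmatrix}
\gamma_i\varepsilon_i(-z_i+u_i)\\
\gamma_i\varepsilon_i(-u_i+\proj_{K_i}(z_i-\xi_i))\\
\gamma_i\big(-\xi_i+\frac{2}{a_i}J_i(\bs x)\mathbb D\mu_i\big)\\
2\pi\mathcal R_i\mu_i
\end{bmatrix}.
\end{equation}
Here $\mu_i\in\mathbb S^{m_i}$, the matrix $\mathcal R_i$ is block diagonal with blocks $\left[\begin{smallmatrix}0&-\kappa_j\\ \kappa_j&0\end{smallmatrix}\right]$, and $\mathbb D$ extracts the first coordinate of each oscillator. The probing signals are thus $s_j(t)=\cos(2\pi\kappa_jt+\phi_j)$, $j=1,\dots,m$. The frequencies $\kappa_j>0$ are fixed and distinct, and the phases are arbitrary.

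The set $K_i$ is either $\Omega_i$ or $\Omega_i\cap R_i(t)\B$, with a smooth nondecreasing radius $R_i>0$. We write $K=\prod_iK_i$, and we always take $\bs u(0)\in K(0)$ and $\theta_ia_i\le1$.

The parameters are $a_i=\tilde a_ia$, $\varepsilon_i=\tilde\varepsilon_i\varepsilon$ and $\gamma_i=\tilde\gamma_i\gamma$, where $a,\varepsilon,\gamma>0$ and the weights $\tilde a_i,\tilde\varepsilon_i,\tilde\gamma_i\in(0,1]$ are arbitrary but fixed. We define $\bs\omega=\col(\bs z,\bs u)$ and
\[
\delta=a+\varepsilon+\frac{\gamma}{a},\qquad
\tau(t)=\int_0^t\min_i(\gamma_i\varepsilon_i)\,dt'.
\]
Our first result concerns constant parameters.

\begin{theorem}\label{th:fixed}
Under the Standing Assumptions, let $\Sol$ be bounded, $K=\Omega$, and $a,\varepsilon,\gamma$ constant. Then $\bs x(t)\in\Omega$ along every solution, and
\begin{enumerate}
\item[(i)] $\A$ is SGPAS for $\bs\omega$ as $\delta\to0^+$.
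\end{enumerate}
Moreover, for each $\Delta>0$ there are $\delta_0,C,c>0$ such that, if $\delta\le\delta_0$ and $\n{\col(\bs\omega(0),\bs\xi(0))}\le\Delta$, then for all $t>0$:
\begin{enumerate}
\item[(ii)] $\res(\bs u(t))\le C\big(\tau(t)^{-1/2}+\delta^{1/3}\big)$;
\item[(iii)] $\n{\bs\omega(t)}_\A\le C\big(\exp(-c\tau(t))+\delta\big)$ if the error bound holds.\fin
\end{enumerate}
\end{theorem}

\begin{rem}
For $\Omega=\R^m$, \eqref{eq:play}--\eqref{eq:alg} is the algorithm of \cite{kg}, and (i) recovers its main theorem without strict convexity or radial unboundedness of the costs. Several conditions that are implicit there are explicit here. The proof in \cite{kg} uses a quadratic Taylor remainder, a locally Lipschitz $F$ and fixed weights, and its stability notions require a compact $\A$. A bound on $\bs\xi(0)$ is also needed, because a large enough $\bs\xi(0)$ drives $\bs u$ out of any given ball.
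\end{rem}

The second result removes both the residual error and the restriction on the initial state. It uses slowly expanding sets, an idea from stochastic approximation \cite{hfchen}.

\begin{theorem}\label{th:exact}
Under the Standing Assumptions, suppose that, for some $k>0$,
\begin{equation}\label{eq:growth}
\log M(B)=O(B^k)\quad\text{as }B\to\infty.
\end{equation}
Take any $b\in(\frac14,\frac13)$ and any $a_0,\varepsilon_0,\gamma_0>0$ with $\theta_ia_0\le1$ for all $i$. Let
\begin{gather*}
a=\frac{a_0}{(1+t)^{b}},\quad
\varepsilon=\frac{\varepsilon_0}{(1+t)^{b}},\quad
\gamma=\frac{\gamma_0}{(1+t)^{2b}},\\
K_i=\Omega_i\cap R_i\B,\quad R_i=\n{u_i(0)}+\log\log(3+t).
\end{gather*}
Then every solution with $\bs u(0)\in\Omega$ exists and satisfies $\bs x(t)\in\Omega$ for all $t\ge0$. The vectors $\bs x(t)$, $\bs u(t)$ and $\bs z(t)$ converge to the same NE, and
\[
\res(\bs x(t))=O\big(t^{-(1-3b)/2}+t^{-b/3}\big),
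\]
which is $O(t^{-1/11})$ for $b=3/11$. If the error bound holds, then $\n{\bs x(t)}_\Sol=O(t^{-b})$.\fin
\end{theorem}

Condition \eqref{eq:growth} holds whenever $\Omega$ is bounded. On any $\Omega$, it holds for polynomial costs and for exponentials of polynomials. Apart from using distinct frequencies, the agents only have to share a clock and the exponent $b$. The constants in the rates depend on the game, the parameters and the initial state, and we do not claim that these rates are optimal.

Both proofs start from the same observation. Replace $u_i$ by $\proj_{\Omega_i}(u_i)$ in \eqref{eq:play}. Then $x_i\in\Omega_i$ by \eqref{eq:cube} and convexity. The vector field is locally Lipschitz in the state, so there is a unique maximal solution. By variation of constants, $u_i(t)$ is a weighted average of $u_i(0)$ and of past values of the projection, all of which lie in $K_i(t)$. Hence $u_i(t)\in K_i(t)$, the replacement has no effect, and $\bs x(t)\in\Omega$.

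\subsection{The estimation error}
We bound $\bs e\coloneqq\bs\xi-F(\bs u)$ using the near-identity change of variables of averaging theory \cite[Ch.~10]{khalil}. In this subsection, $j$ and $k$ index scalar coordinates, and $i(j)$ is the agent that owns coordinate $j$.

\begin{lemma}\label{lem:filter}
In the setting of either theorem, each solution admits a locally Lipschitz function $\hat{\bs e}(t)$ with the following property. Let $B\ge1$, and consider the times at which
\[
\delta\le1,\quad \frac{|\dot a|}{a}+\frac{|\dot\gamma|}{\gamma}\le\gamma,\quad
\n{\bs u},\,\n{\proj_K(\bs z-\bs\xi)}\le B.
\]
At these times $|e_j-\hat e_j|\le C_B\delta$ and, outside a null set,
\begin{equation}\label{eq:filter}
|\dot{\hat e}_j+\gamma_{i(j)}\hat e_j|\le C_B\gamma_{i(j)}\delta.
\end{equation}
Here $C_B=C_0B^2M(B+\sqrt m)$, and $C_0$ depends only on $m$, the weights, the frequencies and the $\theta_i$.\fin
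\end{lemma}

\begin{proof}
Fix $j$, and put $i=i(j)$ and $M=M(B+\sqrt m)$. The symbol $\lesssim$ hides constants of the same kind as $C_0$. For $k=1,\dots,m$, define
\[
h_k=\frac{\tilde a_{i(k)}}{\tilde a_i}\partial_kJ_i(\bs u),\quad
h_0=\frac{2J_i(\bs u)}{a_i}-2\sum_{k=1}^m\theta_{i(k)}u_kh_k.
\]
Let $\psi_0=s_j$, $\psi_j=2s_j^2-1$, and $\psi_k=2s_js_k$ for the other $k$. We have $x_k-u_k=a_{i(k)}(s_k-\theta_{i(k)}u_k)$, and both $\bs x$ and $\bs u$ lie in $\Omega\cap(B+\sqrt m)\B$. Taylor's formula gives
\[
\frac{2}{a_i}J_i(\bs x)s_j=F_j(\bs u)+\sum_{k=0}^mh_k\psi_k+\zeta,\quad|\zeta|\lesssim MB^2a.
\]
The frequencies are positive and distinct, so each $\psi_k$ has a primitive $\Psi_k$ with $|\Psi_k|\lesssim1$. Set $q=\sum_{k=0}^mh_k\Psi_k$ and $\hat e_j=e_j-\gamma_iq$. Then, almost everywhere,
\begin{align*}
\dot{\hat e}_j+\gamma_i\hat e_j={}&\gamma_i\zeta-\tfrac{d}{dt}F_j(\bs u)\\
&-(\gamma_i^2+\dot\gamma_i)q-\gamma_i\textstyle\sum_k\dot h_k\Psi_k.
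\end{align*}
Since $\n{\dot{\bs u}}\le2B\gamma\varepsilon$ and $a,\varepsilon\le1$, we have $|\frac{d}{dt}F_j(\bs u)|\lesssim MB\gamma\varepsilon$, $|q|\lesssim MB/a$ and $|\dot h_k|\lesssim MB^2\gamma/a$. Together with $|\dot\gamma|\le\gamma^2$, these estimates give both claims.
\end{proof}

\subsection{A Lyapunov function for the projected dynamics}
Define the constants $g_i=\gamma_i\varepsilon_i/\min_l(\gamma_l\varepsilon_l)\ge1$ and $\bar g=\max_ig_i$. A prime denotes $d/d\tau$. The first two rows of \eqref{eq:alg} become
\begin{equation}\label{eq:slow}
\begin{aligned}
z_i'&=g_i(-z_i+u_i),\\
u_i'&=g_i\big(-u_i+\proj_{K_i}(z_i-F_i(\bs u)-e_i)\big),
\end{aligned}
\end{equation}
with $\bs u\in K$ and a continuous input $\bs e$. Introduce
\begin{gather*}
\bs y=\bs z-F(\bs u),\qquad \bs p=\proj_K(\bs y),\\
\bs n=\bs y-\bs p,\qquad \bs r=\bs p-\bs u,\qquad \bs w=\bs u-\bs z.
\end{gather*}
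Then $F(\bs u)+\bs w=-\bs r-\bs n$, and $\ip{n_i}{r_i}\ge0$ by \eqref{eq:proj}. For $\bs u^*\in\Sol$, define
\begin{align*}
V_{\bs u^*}&=\textstyle\sum_i\frac1{2g_i}\big(\n{z_i-u_i^*}^2+\n{u_i-u_i^*}^2\big),\\
W_i&=\ip{n_i}{r_i}+\tfrac12\n{r_i}^2+\tfrac12\n{w_i}^2,\\
W&=\textstyle\sum_ig_iW_i,\qquad E_{\bs u^*}=V_{\bs u^*}+2W.
\end{align*}
The function $V_{\bs u^*}$ is the candidate of \cite{kg}. The first two terms of $W_i$ form block $i$ of the regularized gap \cite{fukushima} of the map $\bs u\mapsto F(\bs u)+\bs u-\bs z$. The reciprocal weights in $V_{\bs u^*}$ and $W$ allow monotonicity to be used in both. If $K=\Omega$, then $W$ vanishes exactly on $\A$, and nonexpansiveness gives
\begin{equation}\label{eq:resW}
\res(\bs u)\le\n{\bs r}+\n{\bs w}\le2\sqrt W.
\end{equation}

\begin{lemma}\label{lem:lyap}
Let $L$ be the Lipschitz constant of $F$ on $\Omega\cap(\n{\bs u}+1)\B$, and let
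\[
\Theta=\bar g^2(1+L)\n{\bs e}\big(2\sqrt W+\n{\bs e}\big).
\]
Along \eqref{eq:slow}, $W$ is locally Lipschitz in $\tau$. If $K=\Omega$, then for almost every $\tau$ and all $\bs u^*\in\Sol$,
\begin{align}
W'&\le\Theta,\label{eq:W}\\
E_{\bs u^*}'&\le-\frac{W}{2\bar g}+\n{\bs e}\n{\bs u-\bs u^*}+2\Theta.\label{eq:E}
\end{align}
If $K_i=\Omega_i\cap R_i\B$, then \eqref{eq:E} holds at almost every time at which $R_i\ge2\n{u_i^*}$ and $R_i'\le R_i/(4\bar g)$ for all $i$.\fin
\end{lemma}

\begin{proof}
Let $\sigma_i=\ip{n_i}{p_i-u_i^*}$. At the times considered, $u_i^*\in K_i$, so $\sigma_i\ge0$. Put $\rho_i=2R_i'/R_i$ for the expanding sets and $\rho_i=0$ if $K=\Omega$.

\emph{Step 1: the distance term.} We can write
\begin{equation}\label{eq:Walt}
W_i=\tfrac12\n{F_i(\bs u)+w_i}^2-\tfrac12\n{n_i}^2+\tfrac12\n{w_i}^2,
\end{equation}
where $\n{n_i}=\n{y_i}_{K_i}$. Let a superscript $+$ denote values at a later time. For the expanding sets, $(R_i/R_i^+)K_i^+\subseteq K_i\subseteq K_i^+$, so their Hausdorff distance is at most $R_i^+-R_i$. Hence $\n{n_i}$ and $W_i$ are locally Lipschitz in $\tau$ in both cases.

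Let $h=2(R_i^+-R_i)/R_i$, or $h=0$ if $K=\Omega$. The point $(p_i^++hu_i^*)/(1+h)$ belongs to $K_i$. Indeed, it lies in $\Omega_i$, and for the expanding sets its norm is at most $(R_i^++hR_i/2)/(1+h)=R_i$. By \eqref{eq:proj}, $\ip{n_i}{p_i^+-p_i}\le h\sigma_i$. Therefore
\begin{align*}
\tfrac12\n{n_i^+}^2-\tfrac12\n{n_i}^2&\ge\ip{n_i}{n_i^+-n_i}\\
&\ge\ip{n_i}{y_i^+-y_i}-h\sigma_i,
\end{align*}
and $(\frac12\n{n_i}^2)'\ge\ip{n_i}{y_i'}-\rho_i\sigma_i$ almost everywhere.

\emph{Step 2: the derivative of $W$.} Write $F'$ for the derivative of $\tau\mapsto F(\bs u(\tau))$. From \eqref{eq:Walt} and Step~1,
\begin{align*}
W_i'\le{}&-\ip{r_i+n_i}{F_i'+w_i'}-\ip{n_i}{z_i'-F_i'}\\
&+\ip{w_i}{w_i'}+\rho_i\sigma_i\\
={}&-\ip{r_i}{F_i'}+\ip{w_i-r_i}{w_i'}-\ip{n_i}{u_i'}+\rho_i\sigma_i.
\end{align*}
Let $d_i=\proj_{K_i}(y_i-e_i)-p_i$. Then $\n{d_i}\le\n{e_i}$, $u_i'=g_i(r_i+d_i)$ and $w_i'=g_i(r_i-w_i+d_i)$. Multiplying by $g_i$ and summing, we obtain
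\begin{align}
W'\le{}&-\ip{\bs u'}{F'}+\textstyle\sum_ig_i\rho_i\sigma_i+D\nonumber\\
&-\textstyle\sum_ig_i^2\big(\n{w_i-r_i}^2+\ip{n_i}{r_i}\big),\label{eq:Wfull}
\end{align}
where $D=\sum_i\big(g_i\ip{d_i}{F_i'}+g_i^2\ip{w_i-r_i-n_i}{d_i}\big)$.

Monotonicity, applied to difference quotients, gives $\ip{\bs u'}{F'}\ge0$. Also, $\n{F'}\le L\bar g(\n{\bs r}+\n{\bs e})$. Inequality \eqref{eq:proj} at the point $y_i-e_i$, with $v=p_i$, gives
\[
-\ip{n_i}{d_i}\le-\ip{e_i+d_i}{d_i}\le\n{e_i}^2.
\]
Thus $D\le\bar g^2(1+L)\n{\bs e}(\n{\bs r}+\n{\bs w}+\n{\bs e})\le\Theta$, which proves \eqref{eq:W}.

\emph{Step 3: the derivative of $E_{\bs u^*}$.} By \eqref{eq:minty} and $\bs u=\bs p-\bs r$,
\begin{align*}
V_{\bs u^*}'&=\ip{\bs z-\bs u^*}{\bs w}+\ip{\bs u-\bs u^*}{\bs r+\bs d}\\
&=-\n{\bs w}^2-\ip{\bs u-\bs u^*}{F(\bs u)+\bs n-\bs d}\\
&\le-\n{\bs w}^2+\ip{\bs n}{\bs r}-\textstyle\sum_i\sigma_i+\n{\bs e}\n{\bs u-\bs u^*}.
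\end{align*}
The term $\ip{\bs n}{\bs r}$ causes the increase observed in \cite{kg}, and it occurs in \eqref{eq:Wfull} with the opposite sign. We add twice \eqref{eq:Wfull} and use $g_i\ge1$ and $2g_i\rho_i\le1$:
\begin{align*}
E_{\bs u^*}'\le{}&-\n{\bs w}^2-2\n{\bs w-\bs r}^2-\ip{\bs n}{\bs r}\\
&+\n{\bs e}\n{\bs u-\bs u^*}+2\Theta.
\end{align*}
Since $\n{\bs r}^2\le2\n{\bs w}^2+2\n{\bs w-\bs r}^2$, the first three terms sum to at most $-\frac12\sum_iW_i\le-W/(2\bar g)$.
\end{proof}

In the rest of this subsection, $K=\Omega$. On $\R^m\times\Omega$, the function $\E=\min_{\bs u^*\in\Sol}E_{\bs u^*}$ is locally Lipschitz and satisfies
\begin{equation}\label{eq:sandwich}
\tfrac1{2\bar g}\n{\bs\omega}_\A^2\le\E-2W\le\tfrac12\n{\bs\omega}_\A^2.
\end{equation}
At a given time, take the minimizing $\bs u^*$. Then $E_{\bs u^*}-\E$ has a minimum at that time, so the two derivatives agree if they exist. Moreover, $\n{\bs u-\bs u^*}^2\le2\bar g\E$. As long as $\bs\omega$ stays in a given compact set, \eqref{eq:E} therefore yields
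\begin{equation}\label{eq:cE}
\E'\le-\frac{W}{2\bar g}+C\n{\bs e}\big(\sqrt\E+\n{\bs e}\big)\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{lem:rate}
For each compact $X\subset\R^m\times\Omega$ there are $C,c>0$ with the following property. If $\bs\omega\in X$ and $\n{\bs e}\le\eta$ on the slow-time interval $[\tau/2,\tau]$, with $\eta\in(0,1]$, then at time $\tau$
\[
\sqrt W\le C\big(\tau^{-1/2}+\eta^{1/3}\big).
\]
If the error bound holds, also $\n{\bs\omega}_\A\le C(\exp(-c\tau)+\eta)$.\fin
\end{lemma}

\begin{proof}
On this interval, $0\le\E\le C$ and $\E'\le-W/(2\bar g)+C\eta$. Let $T=\min\{\tau/2,\eta^{-2/3}\}$. Integration shows that $W\le C(1/T+\eta)$ at some point of $[\tau-T,\tau]$. By \eqref{eq:W}, $(\sqrt{W+\eta^2})'\le C\eta$. Hence $\sqrt W\le C(T^{-1/2}+\eta^{1/2}+\eta T)$ at time $\tau$, which gives the first claim.

Under the error bound, \eqref{eq:resW} gives $\n{\bs\omega}_\A\le\n{\bs w}+\sqrt2\n{\bs u}_\Sol\le C\sqrt W$ on $X$, so $\E\le CW$. Young's inequality turns \eqref{eq:cE} into $\E'\le-c\E+C\eta^2$. We integrate over $[\tau/2,\tau]$ and use \eqref{eq:sandwich}.
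\end{proof}

\subsection{Proof of Theorem \ref{th:fixed}}
Since $\A$ is compact, so are the sublevel sets of $\E$. For $s\ge0$, let
\[
\alpha(s)=\inf_{\bs\omega\in\R^m\times\Omega}\Big\{\frac{W(\bs\omega)}{4\bar g}+|s-\E(\bs\omega)|\Big\}.
\]
This function is Lipschitz, $\alpha(0)=0$, and $2\alpha(\E)\le W/(2\bar g)$. By compactness, $\alpha(s)>0$ for $s>0$. Hence the flow $\beta_0(s,\tau)$ of $s'=-\alpha(s)$ is of class $\mathcal{KL}$. Also, $\E\le\chi(\n{\bs\omega}_\A)$ for some $\chi\in\mathcal K$. None of these functions depends on $\Delta$ or $\delta$.

Fix $\Delta$. Let $\ell>0$ and $e_0$ bound the initial value $\E_0$ of $\E$ and $\n{\bs e(0)}$, respectively, over the admissible initial states. Consider the maximal interval on which $\E<\ell+1$ and $\n{\bs e}<e_0+1$. For $\delta\le1$, Lemma~\ref{lem:filter} applies there with a constant $B$ determined by $\Delta$. Since $\gamma_it\ge\tau/\varepsilon\ge\tau/\delta$, integration of \eqref{eq:filter} gives
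\[
\n{\bs e}\le e_0\exp(-\tau/\delta)+C\delta.
\]
We insert this bound in \eqref{eq:cE} and use $\exp(-1/\delta)\le\delta$. For a constant $C_1$ independent of $\delta$, we obtain $\n{\bs e}\le e_0+C_1\delta$ and
\begin{align*}
&\E\le\E_0+C_1\delta&&\text{for }\tau\le1,\\
&\n{\bs e}\le C_1\delta,\quad \E'\le-2\alpha(\E)+C_1\delta&&\text{for }\tau\ge1.
\end{align*}
Take $\nu\in(0,\ell]$, and let $\delta\le1$ be so small that $\theta_i\delta\le1$, $C_1\delta\le\frac12$ and $C_1\delta\le\min_{[\nu,\ell+1]}\alpha$. Then $\E'\le-\alpha(\E)$ whenever $\tau\ge1$ and $\E\ge\nu$. With $\tau_1=\max\{\tau-1,0\}$, comparison gives
\begin{equation}\label{eq:KL}
\E\le\max\{\beta_0(\E_0+C_1\delta,\tau_1),\,\nu\}.
\end{equation}
In particular, $\E\le\ell+\frac12$ and $\n{\bs e}\le e_0+\frac12$. The state is thus bounded, and the maximal interval is $[0,\infty)$.

Since $\beta_0(s_1+s_2,\cdot)\le\beta_0(2s_1,\cdot)+2s_2$, \eqref{eq:sandwich} and \eqref{eq:KL} imply
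\[
\n{\bs\omega}_\A\le\sqrt{2\bar g\,\beta_0\big(2\chi(\n{\bs\omega(0)}_\A),\tau_1\big)}+\sqrt{2\bar g(2C_1\delta+\nu)}.
\]
Choosing first $\nu$ and then $\delta$ small proves (i). The choice $\nu=\ell$ determines $\delta_0$. For $\tau\ge2$, (ii) and (iii) follow from \eqref{eq:resW} and Lemma~\ref{lem:rate} with $\eta=C_1\delta$. For $\tau<2$ they follow from boundedness.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:exact}}
\emph{Step 1: a priori bounds.} The number $B(t)=1+\n{\bs z(0)}+\sum_iR_i(t)$ bounds the norm of every point of $K(t)$. It also bounds $\n{\bs z(t)}$, since $z_i(t)$ is a weighted average of $z_i(0)$ and past values of $u_i$. The filter is linear with a locally bounded input, so the solution exists for all $t\ge0$. As $B(t)=O(\log\log t)$, condition \eqref{eq:growth} shows that $C_{B(t)}$, $L$ and $W$ are at most $t^{o(1)}$.

We have $\delta=O(t^{-b})$. Because $2b<1$, we also have $|\dot a|/a+|\dot\gamma|/\gamma=3b/(1+t)\le\gamma$ for large $t$. Thus Lemma~\ref{lem:filter} eventually applies. We use it together with the following fact, valid for $A,b_1>0$ and large $t$:
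\begin{equation}\label{eq:comp}
|\dot f+\gamma_if|\le A\gamma_it^{-b_1}\ \Longrightarrow\ f=O(t^{-b_1}).
\end{equation}
Indeed, once $b_1/t\le\gamma_i/2$, the function $A_1t^{-b_1}$ is a supersolution of $\dot v=-\gamma_iv+A\gamma_it^{-b_1}$ for every $A_1\ge2A$. Applying \eqref{eq:comp} to \eqref{eq:filter} for each $b_1<b$, we get $\n{\bs e}\le t^{-b+o(1)}$.

\emph{Step 2: boundedness.} Fix $\bs u^*\in\Sol$. The rate $\dot\tau$ is a constant multiple of $(1+t)^{-3b}$. Hence $R_i'=\dot R_i/\dot\tau=O(t^{3b-1})\to0$, while $R_i\to\infty$. So \eqref{eq:E} holds for almost all large $t$, and
\[
\tfrac{d}{dt}E_{\bs u^*}\le t^{-4b+o(1)}.
\]
The right-hand side is integrable because $4b>1$. Since $E_{\bs u^*}\ge0$, it has a finite limit, for every $\bs u^*\in\Sol$. In particular, $\bs\omega$ and $\bs\xi=F(\bs u)+\bs e$ are bounded.

\emph{Step 3: rates.} The projections of $\bs z-\bs\xi$ and $\bs z-F(\bs u)$ onto $\Omega$ are now bounded. For large $t$ they lie in $K(t)$, so they equal the projections onto $K(t)$. From then on, \eqref{eq:slow} and $W$ are those of the case $K=\Omega$. Moreover, Lemma~\ref{lem:filter} applies with a constant $B$, and \eqref{eq:comp} gives $\n{\bs e}=O(t^{-b})$.

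Since $\tau$ is of order $t^{1-3b}$, the slow-time interval $[\tau/2,\tau]$ corresponds to times of order $t$. Lemma~\ref{lem:rate} with $\eta=Ct^{-b}$ gives $W\to0$ and the stated rates for $\bs u$. They carry over to $\bs x$, because $\n{\bs x-\bs u}=O(t^{-b})$ and the residual is locally Lipschitz.

\emph{Step 4: convergence.} As $W\to0$, the bounded trajectory $\bs\omega$ has a cluster point $\col(\bar{\bs u},\bar{\bs u})\in\A$. Then $E_{\bar{\bs u}}$ tends to zero along a sequence of times, and it has a limit by Step~2. Hence $\bs z$, $\bs u$ and $\bs x$ converge to $\bar{\bs u}$.\hfill$\blacksquare$

\section{Analytical examples}
\subsection{A bilinear game}\label{sec:bilinear}
Let $J_1=Lu_1u_2=-J_2$, so that $F(\bs u)=L\col(u_2,-u_1)$, and consider \eqref{eq:open}, for which $g_i=1$ and $\tau=t$.

First take $\Omega=[-1,1]^2$ and $L=5$. The only NE is the origin. At $\bs z=\bs u=\col(0.1,0.5)$ we find $\bs r=\col(-1.1,0.5)$ and $\bs n=\col(-1.4,0)$. The quadratic candidate increases there, since $V_0'=\ip{\bs u}{\bs r}=0.14$. However, $W'=-\n{\bs r}^2-\ip{\bs n}{\bs r}=-3$, so $E_0'=-5.86$.

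Next take $\Omega=\R^2$ and $0<L\le1$. If we identify $\R^2$ with $\mathbb C$, then $F(\bs u)=-\mathrm iL\bs u$. The number $\zeta=\sqrt{1-L^2/4}+\mathrm iL/2$ has modulus one and satisfies $\zeta^2=1+\mathrm iL\zeta$. Hence $\bs z=\exp((\zeta-1)t)$, $\bs u=\zeta\bs z$ solves \eqref{eq:open}. For this solution, $\E_0=1+2|\zeta-1|^2\le2$ and $\res(\bs u(t))\ge L\exp(-L^2t/4)$. Given $T\ge1$, the choice $L=T^{-1/2}$ yields
\[
\res(\bs u(T))^2\ge\exp(-1/2)/T.
\]
For equal gains, the bound of Theorem~\ref{th:flow} is therefore tight up to an absolute constant.

\subsection{Fixed demand problem with capacity limits}
We add capacity limits to the market example of \cite{kg}. Producer $i$ chooses $u_i\in[0,\bar u_i]$, with $\bar u_i>0$, and a regulator chooses a price $\lambda\in\R$. The costs are
\[
J_i=u_i(u_i-2U_i)-\lambda u_i,\quad
J_{N+1}=\lambda\big(\textstyle\sum_iu_i-U_d\big).
\]
The pseudogradient is affine and monotone, but not strictly monotone. The NE are characterized by $u_i=\proj_{[0,\bar u_i]}(U_i+\lambda/2)$ and $\sum_iu_i=U_d$. They form a nonempty bounded set if $0<U_d<\sum_i\bar u_i$. The error bound and \eqref{eq:growth} hold as well.

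With small constant gains, Theorem~\ref{th:fixed} thus gives exponential convergence to an $O(\delta)$ neighborhood of the NE set. With vanishing gains, Theorem~\ref{th:exact} gives convergence to a market-clearing point from every feasible start. In both cases the outputs respect the capacities at all times.

\section{Conclusion}
Adding a gap term to the quadratic candidate gives a strict Lyapunov function for the projected golden ratio dynamics. As a result, extremum seeking can solve smooth monotone games under hard convex constraints: practically with constant gains if the NE set is bounded, and globally and exactly with vanishing gains under condition \eqref{eq:growth}.

\appendix
\subsection{The projection case with exact gradients}
We now answer the question raised in the appendix of \cite{kg}. The dynamics \eqref{eq:open} are \eqref{eq:slow} with $K=\Omega$, $\bs e=0$ and $g_i=1$. We allow any $g_i\ge1$, which covers all positive gains after a rescaling of time. For $K=\Omega$, Lemmas~\ref{lem:lyap} and~\ref{lem:rate} use neither the cost functions nor the interior of $\Omega$.

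\begin{theorem}\label{th:flow}
Let the sets $\Omega_i$ be closed and convex. Let $F:\Omega\to\R^m$ be monotone and locally Lipschitz, and let the zero set $\Sol$ of the residual be nonempty. Then every solution of \eqref{eq:slow} with $K=\Omega$, $\bs e=0$ and $\bs u(0)\in\Omega$ converges to a point of $\A$, and
\[
\res(\bs u(\tau))^2\le\frac{8\bar g\,\E_0}{\tau+4\bar g}\quad\text{for all }\tau\ge0,
\]
where $\E_0=\E(\bs\omega(0))$. If $\bs z(0)=\bs u(0)$, then $\E_0\le\n{\bs u(0)}_\Sol^2+\bar g\n{F(\bs u(0))}^2$. If $\Sol$ is bounded, then $\A$ is UGAS on $\R^m\times\Omega$. If the error bound holds, then $\n{\bs\omega}_\A$ decays exponentially.\fin
\end{theorem}

\begin{proof}
Local existence and invariance of $\Omega$ follow as for \eqref{eq:alg}, after extending $F$ as $F\circ\proj_\Omega$. By Lemma~\ref{lem:lyap}, $W$ and all $E_{\bs u^*}$ are nonincreasing. The solution is therefore bounded and exists for all $\tau\ge0$. Integrating \eqref{eq:cE} gives
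\[
\E_0\ge\E(\tau)+\frac1{2\bar g}\int_0^\tau W\ge\Big(2+\frac{\tau}{2\bar g}\Big)W(\tau),
\]
and \eqref{eq:resW} yields the rate. Since $W\to0$, there is a cluster point $\col(\bar{\bs u},\bar{\bs u})\in\A$. Then $E_{\bar{\bs u}}$ decreases to zero, so the solution converges to this point.

The bound on $\E_0$ follows from \eqref{eq:sandwich} and from \eqref{eq:Walt} with $\bs w=0$. If $\Sol$ is bounded, then $\E'\le-\alpha(\E)$ with $\alpha$ as in the proof of Theorem~\ref{th:fixed}. Hence $\n{\bs\omega}_\A^2\le2\bar g\,\beta_0(\chi(\n{\bs\omega(0)}_\A),\tau)$, which is UGAS. The last claim is Lemma~\ref{lem:rate} with $\eta\to0$.
\end{proof}

\end{document}
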